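\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{kms}{Representation Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\bar{b}}

\begin{document}

\title{When Does Sharing Work Pay? Optimal Anonymous Auctions with Log-Concave Worker Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowdsourcing auctions often give some work to expensive workers to keep them from leaving. We study when this is the cheapest way to retain them. Each worker has a private unit cost, with a smooth positive density on a bounded interval, and an independent private indirect cost, with a log-concave distribution function. Private capacities are redrawn every round. We minimize the requester's cost, subject to targets on work and retention, over all Bayesian mechanisms that cannot tell workers apart before they decide to stay. First, for a class of non-increasing cost densities that includes the uniform and the truncated exponential, the whole optimal frontier is attained by a strategyproof auction with three parameters. It serves low bids in order, shares the leftover work equally with a fixed probability, and pays a flat retainer. Secondly, if there are no targets and the density is log-concave and non-decreasing up to the requester's outside price, a reserve price alone is optimal. This gives conditions for the exact optimality of the second-price auction when both values and entry costs are private. Thirdly, if indirect costs have a positive continuous density on $(0,\infty)$, there are always work targets at which no lowest-bid-first auction with a fixed reserve and retainer is optimal, even when retention itself has no value. The proofs rest on a differential equation that extends Myerson's virtual cost to workers who may drop out.
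\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, optimal auction, long-term participation, entry costs
\end{IEEEkeywords}

\section{Introduction}
A crowdsourcing platform depends on workers who keep coming back. Staying on the platform has indirect costs, and a worker who seldom wins will not recover them. Several mechanisms therefore divert work to high bidders, through virtual credits \cite{Lee} or through lower bounds on long-run allocations \cite{Gao}. Mak and Lam \cite{ML} made the tradeoff explicit. Their two-stage auction allocates work in proportion to a negative power of the virtual cost, and a worker leaves if his return on investment ($ROI$) is negative. In their simulations of competitive markets, a substantial gain in retention at least doubles the requester's cost. Garimidi, Neuder and Roughgarden \cite{GNR} study similar power rules for decentralized procurement, and leave optimal design in their setting open. These works evaluate particular rules. They do not tell us how much of the expense is unavoidable, or whether a requester who could simply pay workers to stay should share work at all.

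The difficulty is that the distribution of bidders depends on the mechanism, so Myerson's theory \cite{Myerson} does not apply and the design problem is not convex. Optimal auctions have been studied when the cost of participation is common and known \cite{Samuelson,CY,GMSZ}. When it is a second piece of private information, as in Green and Laffont \cite{GL}, the literature has concentrated on equilibria of given formats \cite{GLN,CTTY}. The closest work on optimal design is that of Gonczarowski, Immorlica, Li and Lucier \cite{GILL}. For one buyer with an independent participation cost, they prove that a posted price is optimal under decreasing marginal revenue or a monotone hazard rate. For several buyers they obtain constant-factor approximations, against a benchmark that allows unequal treatment and sequential invitations. Rochet and Stole \cite{RS} study nonlinear pricing with random participation, where agents do not compete for a limited supply, and find that the lowest types may be pooled. Inefficient allocation also arises from competition between auctioneers \cite{Pai} and from exogenous welfare weights \cite{DKA}.

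In this work, we optimize over all mechanisms for a platform whose workers are anonymous until they decide to stay. We use the dropout rule of \cite{ML}, with independent indirect costs that have a log-concave distribution function. Our main result (Theorem~\ref{th:two}) covers a class of non-increasing cost densities. It states that, for any number of workers, every mechanism is matched or beaten in cost, work and retention by a \emph{two-tier} auction, which ranks the low bids and treats all high bids alike. For log-concave densities that are non-decreasing up to the outside price, a requester without targets needs only a reserve price (Theorem~\ref{th:res}). This is a many-bidder counterpart of the posted-price theorem of \cite{GILL}, under stronger distributional assumptions and with simultaneous, symmetric entry. To our knowledge, these are the first exact solutions for nonparametric classes of distributions when competing bidders privately know both a unit cost and a participation cost before they enter.

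Three further results need smoothness of the indirect costs, but no shape assumption on the unit costs. Optimal mechanisms minimize a \emph{long-term virtual cost} (Theorem~\ref{th:virt}). They never share work among the cheapest bidders, which excludes every power rule of \cite{ML} with a finite exponent (Theorem~\ref{th:rank}). For some work targets, however, no reserve price and retainer can make ranking all bids optimal (Theorem~\ref{th:pay}). Our method is to index a worker by his rank among those who stay. The feasibility constraints then become linear, and the effect of dropout is confined to a differential equation whose solutions have a rigid shape.

Section~\ref{sec:back} reviews the two-stage auction. Section~\ref{sec:model} gives the model and the two-tier auction. Section~\ref{sec:opt} presents the optimality results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

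\section{Background}\label{sec:back}
In the auction of \cite{ML}, Worker $i$ has a unit cost $v_i\in[\lb,\ub]$ and a capacity $x_i^{\max}$. He bids $(b_i,\hat x_i^{\max})$, is assigned $x_i$ units, and is promised
\begin{equation}\label{eq:pay}
p_i=b_ix_i(b_i,\hat x_i^{\max})+\int_{b_i}^{\ub}x_i(s,\hat x_i^{\max})\,ds .
\end{equation}
In the second stage he delivers $\hat x_i\le\min(x_i,x_i^{\max})$ units and receives the fraction $\hat x_i/x_i$ of $p_i$. We take all delivered work to be acceptable. We also allow a \emph{retainer} $\kappa\ge0$, paid to every worker who is present. The next Lemma is the strategyproofness theorem of \cite{ML} in the form we need.

\begin{lemma}\label{lem:dsic}
Suppose that, for fixed bids of the others and fixed random draws, $x_i=\min(\hat x_i^{\max},\chi(b_i))$ with $\chi$ non-increasing. Then bidding $(v_i,x_i^{\max})$ and completing the assigned work is a dominant strategy, and it yields a profit of at least $\kappa$.
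\end{lemma}
\begin{proof} See Appendix~\ref{app:dsic}. \end{proof}

Let $F$ and $f$ be the distribution function and density of unit costs, and let $\delta(v)=v+F(v)/f(v)$ be the virtual cost. To allocate $c$ units, Mak and Lam solve
\begin{equation}\label{eq:k}
\text{minimize }\sum_i\delta(b_i)^kx_i^2\quad\text{subject to }0\le x_i\le\hat x_i^{\max},\quad\sum_ix_i=c .
\end{equation}
(If the capacities sum to less than $c$, we let everyone work at capacity.) For increasing $\delta$, this moves from equal sharing at $k=0$ to lowest-bid-first at $k=\infty$.

We also use the following result of Kleiner, Moldovanu and Strack \cite[Proposition~1 and Theorem~1]{KMS}.

\begin{kms}
Let $y,y_0$ be bounded non-increasing functions on $[0,R]$ with $\int_0^my\le\int_0^my_0$ for all $m$, and with equality at $m=R$. Then $y$ is, almost everywhere, a probability mixture of functions that are each obtained by replacing $y_0$ by its mean on each of at most countably many disjoint intervals.
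\end{kms}

\section{A reverse auction with long-term participation}\label{sec:model}
\subsection{Mechanism Design}
In each round, the requester (``she'') has $c>0$ units of work, and $n\ge2$ workers are drawn independently from a large population. A worker (``he'') has three independent private parameters.
\begin{enumerate}
\item His unit cost $v$ is permanent. Its density $f$ is positive and continuously differentiable on $[\lb,\ub]$, where $0\le\lb<\ub<\infty$. We write $\sigma=f'/f$.
\item His indirect cost $\gamma\ge0$ is permanent. Its distribution function $G$ is positive and log-concave on $(0,\infty)$, and may have an atom at $0$. Examples are the uniform distribution on $[0,\bar\gamma]$ and the exponential, gamma and log-normal distributions.
\item His capacity $x^{\max}>0$ is drawn afresh each round from a common distribution, and he learns it before bidding. We assume that $\sum_{i=1}^nx_i^{\max}>c$ with positive probability.
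\end{enumerate}
These assumptions hold throughout. Table~\ref{tab} lists the main symbols.

A \emph{mechanism} is any game among those of the $n$ workers who have stayed on the platform. It may be randomized and have many stages. We require only that no worker exceeds his capacity, that at most $c$ units are done in total, and that a worker can decline and receive zero. Roles in the game are assigned at random after the decisions to stay. This is what we mean by anonymity.

In a \emph{steady state}, the workers who stay play a Bayesian equilibrium, with a common strategy that may depend on role and private parameters. A worker stays if and only if $u(v)\ge\gamma$, where $u(v)$ is his best expected profit from a round. This is the condition $ROI\ge0$ of \cite{ML}, with two changes: the expectation includes his own capacity, and it accounts for the rivals who have left.

We call $u$ the \emph{profile} of the steady state. Put $x=-u'$, $\kappa=u(\ub)$, and
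\begin{equation}
m(v)=\int_{\lb}^vG(u(s))f(s)\,ds,\qquad Z(v)=\int_{\lb}^vx\,dm .
\end{equation}
Thus $m(v)$ is the probability that a drawn worker is present and has cost at most $v$. Per drawn worker, the retention, work and payment are
\begin{equation}\label{eq:RXC}
R=m(\ub),\qquad X=Z(\ub),\qquad C=\int_{\lb}^{\ub}(vx+u)\,dm .
\end{equation}
Unallocated work is bought elsewhere at a price $P\ge0$. Given attainable targets $X_0,R_0\ge0$, the requester's problem is to
\begin{equation}\label{eq:problem}
\text{minimize } C-PX\quad\text{subject to } X\ge X_0,\quad R\ge R_0,
\end{equation}
over all mechanisms and all their steady states. Taking $P=0$ and varying the targets traces out the frontier of payment, work and retention.

\begin{table}[t]
\caption{Description of symbols}\label{tab}
\centering
\begin{tabular}{ll}
\hline
$F,\ f,\ \sigma$ & Distribution, density and log-derivative of the density of unit costs\\
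$G,\ g$ & Distribution function of indirect costs and its derivative\\
$u(v),\ x(v)$ & Expected profit and work of a present worker with cost $v$\\
$m(v),\ Z(v)$ & Mass and total work of present workers with cost at most $v$\\
$\Psi(m)$ & Most work that a mass $m$ of workers can do\\
$R,\ X,\ C$ & Retention, work and payment per drawn worker\\
$t,\ \theta,\ \kappa$ & Threshold bid, sharing probability and retainer\\
$J$ & Long-term virtual cost\\
\hline
\end{tabular}
\end{table}

\subsection{Strategyproofness and feasibility}
Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(m)$ variables, independent of the capacities, and define
\begin{equation}
\Psi(m)=\frac1n\E\min\Big(c,\sum_i\xi_ix_i^{\max}\Big).
\end{equation}
We call a function $u\ge0$ \emph{feasible} if it is convex, $0\le x\le\Psi'(0)$, and
\begin{equation}\label{eq:border}
Z(v)\le\Psi(m(v))\quad\text{for all }v .
\end{equation}
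This is a condition of Border's type \cite{Border}, except that the measure $dm$ depends on $u$.

\begin{lemma}\label{lem:red}
The function $\Psi$ is a strictly concave polynomial on $[0,1]$, with $\Psi'>0$ on $[0,1)$. Every steady state has a feasible profile and satisfies \eqref{eq:RXC}. Conversely, every feasible profile is a truthful steady state of a randomized two-stage auction to which Lemma~\ref{lem:dsic} applies. Problem \eqref{eq:problem} has a solution.
\end{lemma}
\begin{proof} See Appendix~\ref{app:red}. \end{proof}

\begin{definition}
The \emph{two-tier auction} $(t,\theta,\kappa)\in[\lb,\ub]\times[0,1]\times[0,\infty)$ proceeds as follows.
\begin{enumerate}
\item Bids $b_i\le t$ are served in increasing order, each up to its declared capacity, until the work runs out.
\item With probability $\theta$, any leftover work is divided equally among the other workers, subject to their declared capacities.
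\item Each worker is paid pro rata according to \eqref{eq:pay}, plus the retainer $\kappa$.
\end{enumerate}
When $\theta=0$ we call it the \emph{lowest-bid-first auction} with reserve $t$ and retainer $\kappa$.
\end{definition}

The two tiers use the extreme rules $k=\infty$ and $k=0$ of \eqref{eq:k}. By \eqref{eq:pay}, second-tier work is paid $\ub$ per unit.

\begin{lemma}\label{lem:two}
Lemma~\ref{lem:dsic} applies to every two-tier auction, and each has exactly one truthful steady state. The resulting profiles are exactly the feasible profiles for which, for some $t$ and some constant $x_*$,
\begin{equation}\label{eq:two}
x(v)=\Psi'(m(v))\ \text{ for }v<t,\qquad x(v)=x_*\ \text{ for }v>t .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

\section{Optimal allocation of work}\label{sec:opt}
Call $G$ \emph{smooth} if $G(0)>0$ and $G$ has a positive continuous derivative $g$ on $[0,\infty)$. Given a profile $u$, put $\ell(v)=g(u(v))/G(u(v))$. Log-concavity of $G$ makes $\ell$ non-decreasing in $v$. Consider the linear system
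\begin{equation}\label{eq:ode}
T'=\eta-\sigma T-\ell D,\qquad D'=-xT',\qquad T(\lb)=0,
\end{equation}
where $\eta\in\{0,1\}$. A solution is determined by $(\eta,D(\lb))$, and is \emph{nonzero} if this pair is nonzero. We call $J(v)=\eta v+T(v)$ its \emph{long-term virtual cost}. If nobody drops out, then $\ell=0$, and $\eta=1$ gives $J=\delta$. In general, the term $\ell D$ offsets the rent paid to workers by the value of those whom the rent persuades to stay.

\begin{theorem}\label{th:virt}
Let $u$ be optimal. Suppose that $G$ is smooth, or that $\kappa>0$ and $G$ has a positive continuous derivative on $(0,\infty)$. Then \eqref{eq:ode} has a nonzero solution with $T\ge0$ and $\kappa T(\ub)=0$ such that, with $m$ held fixed, $x$ minimizes $\int J\tilde x\,dm$ among all non-increasing $\tilde x\ge0$ that satisfy \eqref{eq:border} and have total work $X$. If $\kappa>0$, then $\eta=1$.
\end{theorem}
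\begin{proof} See Appendix~\ref{app:virt}. \end{proof}

Theorem~\ref{th:virt} is a necessary condition, and $J$ depends on the unknown profile. It is nevertheless enough for our purposes, because the shape of $J$ can be determined without knowing $u$.

Say that a profile is \emph{ranked up to} $t$ if $Z(v)=\min(\Psi(m(v)),X)$ for all $v\le t$. This means that bids below $t$ have strict priority in increasing order, subject at most to a reserve price. For log-concave $f$, define $v_0$ and $t_0$, which depend only on $F$, by
\begin{equation}\label{eq:t0}
v_0=\min\Big\{v:\frac{F(v)}{1-F(v)}+\frac{\sigma(v)F(v)}{f(v)}=1\Big\},\qquad\delta(t_0)=v_0 .
\end{equation}

\begin{theorem}\label{th:rank}
(a) If $G$ is smooth, every optimal profile is ranked up to some $t>\lb$. In particular, no truthful steady state of \eqref{eq:k} with finite $k$ is then optimal, whatever the retainer.

(b) If $f$ is log-concave, some optimal profile is ranked up to $t_0$. If $G$ is also smooth, every optimal profile is.
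\end{theorem}
\begin{proof} See Appendix~\ref{app:rank}. \end{proof}

Our main result describes the rest of the allocation under the condition
\begin{equation}\label{eq:A}
-\sigma/F\ \text{ is non-negative and non-increasing on }(\lb,\ub].
\end{equation}
Every non-increasing log-convex density satisfies \eqref{eq:A}. This includes the uniform density and truncations of exponential densities, of their mixtures, and of Pareto densities.

\begin{theorem}\label{th:two}
Assume \eqref{eq:A}. For every $P$ and all attainable targets, a two-tier auction solves \eqref{eq:problem}. If $G$ is smooth, every optimal profile is that of a two-tier auction.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Hence, under \eqref{eq:A}, any steady state of any mechanism can be replaced by a two-tier auction that completes as much work, retains as many workers and pays no more. The number of workers, their capacities and their indirect costs affect only the three parameters.

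The last two theorems concern a requester who places no value on retention. They ask whether she should still distort the allocation in order to preserve competition.

\begin{theorem}\label{th:res}
Let $X_0=R_0=0$ and $\lb<P\le\ub$. If $f$ is log-concave and non-decreasing on $[\lb,P]$, then a lowest-bid-first auction with a reserve and no retainer solves \eqref{eq:problem}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:res}. \end{proof}

\begin{corollary}\label{cor}
A seller offers $c$ identical items to $n>c$ independent, identically distributed unit-demand buyers. Values have a positive, continuously differentiable, non-increasing and log-concave density on $[0,\bar w]$. Entry costs are independent of values, with distribution $G$ as in Section~\ref{sec:model}. Buyers know their own value and entry cost, and decide simultaneously whether to enter. Then a $(c+1)$th-price auction with a reserve, and with no entry fee or subsidy, maximizes revenue over all anonymous mechanisms and their symmetric equilibria.
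\end{corollary}
\begin{proof}
Take unit capacities, $\lb=0$ and $P=\ub=\bar w$. Treat a buyer with value $w$ who receives $x$ and pays $q$ as a worker with cost $\bar w-w$ who is paid $\bar wx-q$. His profit is unchanged, and revenue is $n(PX-C)$. Apply Theorem~\ref{th:res}.
\end{proof}

The answer changes once the requester needs slightly more work than the plain auction can attract.

\begin{theorem}\label{th:pay}
Suppose that $G(0)=0$ and that $G$ has a positive continuous derivative on $(0,\infty)$. Let $P=R_0=0$, and let $X^-$ be the work done under the auction $(\ub,0,0)$. There is $X^+>X^-$ such that every target $X_0\in(X^-,X^+)$ is attainable, but no lowest-bid-first auction $(t,0,\kappa)$ solves \eqref{eq:problem}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:pay}. \end{proof}

If \eqref{eq:A} also holds, the optimal two-tier auction for these targets must therefore have $t<\ub$ and $\theta>0$. Equal sharing then pays for itself, even though cash is available as an alternative. The reason is that a retainer goes to every worker, whereas sharing can be confined to those who are most likely to leave.

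\section{Examples}\label{sec:ex}
\subsection{A competitive market}
Let $f$ be log-concave, let all capacities equal $1$, and let $c=\rho n$. Since $G(u(v))$ is non-increasing, $m(t_0)\ge F(t_0)R_0$. If $\rho<F(t_0)R_0$, Theorem~\ref{th:rank}(b) and Hoeffding's inequality give an optimal profile with
\[
X-Z(t_0)\le\Psi(1)-\Psi(F(t_0)R_0)\le\rho\,e^{-2n(F(t_0)R_0-\rho)^2}.
\]
For uniform costs, $F(t_0)=1/4$. With $n=1000$, $\rho=0.1$ and $R_0=0.8$, an expected fraction of at most $e^{-20}$ of the job goes to bids outside the ranked range. In such a market there is essentially no work to be shared at the optimum. Theorem~\ref{th:rank}(b) also applies to the log-normal bids simulated in \cite{ML} once they are truncated away from $0$, because that density is log-concave on its support.

\subsection{A density for which two tiers are not enough}
Condition \eqref{eq:A} cannot be dropped from Theorem~\ref{th:two}, or replaced by log-concavity.

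\begin{proposition}\label{prop}
Let $f(v)\propto e^v$ on $[0,\ln50]$, $P=4$ and $X_0=0$. There are a concave $G$ and an attainable $R_0$ for which no two-tier auction solves \eqref{eq:problem}.
\end{proposition}
\begin{proof} See Appendix~\ref{app:prop}. \end{proof}

\section{Conclusion}\label{sec:conc}
We have treated long-term participation as a problem of optimal auction design with private indirect costs. Under \eqref{eq:A}, the best balance between efficiency and equality is reached by applying each to a different group of workers and adding a flat retainer. We have also identified a case in which sharing is useless, and one in which it strictly lowers the cost of the work.

Some limitations remain. Outside the classes of Theorems~\ref{th:two} and~\ref{th:res}, we obtain necessary conditions and not a closed form. The model excludes permanent private differences in capacity or quality, and workers who register several times to collect retainers. Finally, a requester who can address individual workers before they decide to stay may do better than any anonymous mechanism \cite{CY,GILL}.

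\appendices

\section{Proof of Lemma \ref{lem:dsic}}\label{app:dsic}
For $0\le w<\chi(\lb)$, let $\pi(w)=\sup\{b\le\ub:\chi(b)>w\}$. This function is non-increasing, and Fubini's theorem turns \eqref{eq:pay} into $p_i=\int_0^{x_i}\pi$. Delivering $\hat x_i\le x_i$ therefore earns at most $\int_0^{\hat x_i}\pi$. Whatever the bid, the profit is at most $\kappa+\int_0^{\hat x_i}(\pi-v_i)$. We have $\pi\ge v_i$ below $\chi(v_i)$ and $\pi\le v_i$ above it. So, subject to $\hat x_i\le x_i^{\max}$, the bound is largest at $\hat x_i=\min(x_i^{\max},\chi(v_i))$, where it is at least $\kappa$. Truthful play attains this value.

\section{Proof of Lemma \ref{lem:red}}\label{app:red}
The function $\Psi$ is a polynomial, and
\begin{equation}\label{eq:psi}
\Psi'(m)=\E\min\Big(x_1^{\max},\big(c-\textstyle\sum_{j\ge2}\xi_jx_j^{\max}\big)^+\Big).
\end{equation}
This is non-increasing, and positive for $m<1$. The assumption on capacities gives $\Psi'(1)<\Psi'(0)$, so the polynomial $\Psi'$ is strictly decreasing.

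\emph{Necessity.} In a steady state, each plan of play has an expected pay $p$ and an expected amount of work $w\in[0,\Psi'(0)]$. The set of available pairs $(p,w)$ does not depend on $(v,\gamma)$. Hence $u(v)=\sup(p-vw)$ is convex and non-negative, with slopes in $[-\Psi'(0),0]$. Wherever $u$ is differentiable, every optimal plan has $w=x(v)$ and $p=vx(v)+u(v)$. This gives \eqref{eq:RXC}. Each drawn worker is present with cost at most $v$ with probability $m(v)$, independently of the other workers and of all capacities. These workers do at most the smaller of $c$ and their total capacity, which gives \eqref{eq:border}.

\emph{Sufficiency.} Let $u$ be feasible. Give no work to bids $b$ with $G(u(b))=0$. These form a terminal interval on which $u=0$. Give every other bid the rank $m(b)$, and define $y$ on $[0,R]$ by $y(m(v))=x(v)$. Choose $m_1\le R$ with $\Psi(m_1)=X$. By \eqref{eq:border}, the Representation Theorem applies to $y$ and $y_0=\Psi'\mathbf 1_{[0,m_1]}$.

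Draw a system of intervals from the resulting mixture. Replace each rank that lies in one of the intervals by an independent uniform point of that interval. Serve the workers whose new rank is at most $m_1$, in increasing order of new rank. For fixed draws, a worker's new rank is non-decreasing in his bid, so Lemma~\ref{lem:dsic} applies. If workers stay according to $u$, a rival is present with new rank below $a\le R$ with probability $a$. By \eqref{eq:psi}, a new rank $a$ then brings expected work $y_0(a)$. Averaging over the draws, a bid $v$ brings $x(v)$ for almost every $v$. With retainer $u(\ub)$, the expected profit is $u(\ub)+\int_v^{\ub}x=u(v)$, as required.

\emph{Existence.} Feasible profiles are uniformly Lipschitz. Also $C\ge\kappa G(\kappa)$, so $\kappa$ is bounded along a minimizing sequence. A subsequence therefore converges uniformly, and by convexity its derivatives converge almost everywhere. Since $G$ is continuous on $[0,\infty)$, the quantities $m$, $Z$ and $C$ converge, and the limit is optimal.

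\section{Proof of Lemma \ref{lem:two}}\label{app:two}
Let $\chi(b)$ be the work assigned to a bid $b$ with unlimited capacity. In both tiers $x_i=\min(\hat x_i^{\max},\chi(b_i))$. The function $\chi$ is non-increasing up to $t$ and constant above $t$. Its value above $t$ is at most the work left by the other first-tier bidders, which is at most $\chi(t)$. So Lemma~\ref{lem:dsic} applies.

By \eqref{eq:psi} and symmetry within the second tier, $u$ is a truthful steady state if and only if $u(\ub)=\kappa$ and \eqref{eq:two} holds with
\begin{equation}\label{eq:share}
x_*=\theta\int_0^1\Psi'\big((1-a)m(t)+aR\big)\,da .
\end{equation}
These equations define a continuous self-map of the non-increasing $\Psi'(0)$-Lipschitz functions with $u(\ub)=\kappa$. Schauder's theorem gives a steady state. Conversely, let a feasible profile satisfy \eqref{eq:two}. If $t=\ub$ or $x_*=0$, take $\theta=0$. Otherwise $R>m(t)$, and \eqref{eq:border} at $\ub$ shows that \eqref{eq:share} holds for some $\theta\le1$.

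For uniqueness, we use the following \emph{comparison principle}. If $u_1,u_2\ge0$ solve
\[
u'=-\Psi'(m),\qquad m'=G(u)f,\qquad m(\lb)=0
\]
on $[\lb,t]$, and $u_1(t)\ge u_2(t)$, then $u_1\ge u_2$ and $m_1\ge m_2$ on $[\lb,t]$. Indeed, if one solution starts strictly higher, it has the larger $m$, and hence the larger $u'$, for as long as it stays higher. So the gap never closes. If the two start equal, they coincide, because $G$ is locally Lipschitz on $(0,\infty)$ and a solution that reaches $0$ stays there.

Now take two steady states with $x_{*1}\ge x_{*2}$. Then $u_1\ge u_2$ on $[t,\ub]$, and hence everywhere. So $m_1\ge m_2$, and \eqref{eq:share} gives $x_{*1}\le x_{*2}$. Exchanging the roles of the two gives $u_1=u_2$.

\section{Proof of Theorem \ref{th:virt}}\label{app:virt}
Let $u$ be as in the theorem, and put $h(v,u)=f(v)G(u)$, which is positive along the profile. We use the rank $m\in[0,R]$ as the independent variable and write $y(m)=x(v(m))$. Values of $x$ and $y$ at endpoints are one-sided limits. Let $\mathcal Y$ be the convex set of non-increasing $\tilde y\ge0$ on $[0,R]$ with $\int_0^m\tilde y\le\Psi(m)$ for all $m$. Call a triple $(\tilde y,\tilde\kappa,\tilde R)$ \emph{admissible} if
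\[
\tilde y\in\mathcal Y,\qquad\tilde\kappa\ge0,\qquad R_0\le\tilde R\le R,\qquad\int_0^{\tilde R}\tilde y\ge X_0 .
\]

\begin{lemma}\label{lem:var}
Let $\mathcal N$ be a convex set of admissible triples that contains $\omega_0=(y,\kappa,R)$. Then \eqref{eq:ode} has a nonzero solution such that, on $\mathcal N$,
\begin{equation}\label{eq:vi}
\int_0^R(J-\eta P)(\tilde y-y)\,dm+h(\ub,\kappa)T(\ub)(\tilde\kappa-\kappa)+H\,(\tilde R-R)\ge0,
\end{equation}
where $H=\eta\big((\ub-P)x(\ub)+\kappa\big)+D(\ub)+x(\ub)T(\ub)$.
\end{lemma}
\begin{proof}
Extend $f$ beyond $[\lb,\ub]$, and $G$ below $0$ if $\kappa=0$, as positive $C^1$ functions. For a triple near $\omega_0$, solve backwards in $m$ the equations
\[
\dot{\tilde v}=1/h(\tilde v,\tilde u),\qquad\dot{\tilde u}=-\tilde y/h(\tilde v,\tilde u),\qquad(\tilde v,\tilde u)(\tilde R)=(\ub,\tilde\kappa),
\]
and set
\[
V=\tilde v(0)-\lb,\qquad\Phi=\int_0^{\tilde R}\big((\tilde v-P)\tilde y+\tilde u\big)\,dm .
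\]
If the triple is admissible and $V=0$, then $\tilde u$, read as a function of $\tilde v$, is a feasible profile. It meets both targets and has objective value $\Phi$. The right-hand sides are $C^1$ in the state and affine in $\tilde y$, and $y$ has a left limit at $R$. So, on any simplex with vertex $\omega_0$, the map $(\Phi,V)$ is continuous near $\omega_0$ and differentiable at $\omega_0$. Write $\Delta$ for first-order changes.

The set $S=\{(\Delta\Phi+a,\Delta V):\omega\in\mathcal N,\ a\ge0\}\subset\mathbb R^2$ is convex and contains $0$. Suppose $0$ is an interior point. Then there are $\omega_\pm\in\mathcal N$ with $\Delta\Phi<0$ and $\pm\Delta V>0$. For small $\epsilon$, consider the segment joining the two points $\omega_0+\epsilon(\omega_\pm-\omega_0)$. On it, $\Phi<\Phi(\omega_0)$ throughout and $V$ changes sign. A zero of $V$ contradicts optimality. Hence $S$ has a supporting line at $0$. That is, there is $(\eta,\nu)\ne0$, scaled so that $\eta\in\{0,1\}$, with $\eta\Delta\Phi-\nu\Delta V\ge0$ on $\mathcal N$.

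To compute this expression, put $\mathcal H=\eta((v-P)y+u)+(p+Ay)/h(v,u)$. Let $(p,A)$ solve the linear equations $\dot p=-\mathcal H_v$ and $\dot A=\mathcal H_u$ along the optimum, with $p(0)=\nu$ and $A(0)=0$. The linearized state equations give
\[
\frac{d}{dm}(p\,\Delta v-A\,\Delta u)=\mathcal H_y\,\Delta y-\eta\,\Delta\big[(v-P)y+u\big].
\]
At $m=R$ we have $\Delta v=-\Delta R/h$ and $\Delta u=\Delta\kappa+y\,\Delta R/h$. Integrating,
\[
\eta\Delta\Phi-\nu\Delta V=\int_0^R\mathcal H_y\,\Delta y\,dm+A(R)\,\Delta\kappa+\mathcal H(R)\,\Delta R .
\]
With $T=A/h$ and $D=p/h$, this is the left side of \eqref{eq:vi}. Finally, put $E=D+xT$. In the variable $v$, the equations for $(p,A)$ read
\begin{equation}\label{eq:AE}
A'=h(\eta-\ell E),\qquad p'=h(\sigma E-\eta x).
\end{equation}
Since $h'=h(\sigma-x\ell)$ along the profile, these are equivalent to \eqref{eq:ode}.
\end{proof}

Note that $T$ is $C^1$, that $D$ is Lipschitz, and that \eqref{eq:ode} gives
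\begin{equation}\label{eq:dE}
dE=T\,dx,\qquad(fT)'=f(\eta-\ell D).
\end{equation}
Part (a) of the next Lemma is analogous to the sign argument for marginal tax rates under migration in \cite{LST}.

\begin{lemma}\label{lem:sign}
Take a nonzero solution of \eqref{eq:ode} with $T(\ub)\ge0$.
(a) $T\ge0$ everywhere.
(b) If $\eta=0$, then $D<0$ everywhere and $T>0$ on $(\lb,\ub]$.
(c) If $T(\ub)=0$, then $\eta=1$ and $D(\ub)>0$.
\end{lemma}
\begin{proof}
(a) Otherwise $A=hT$ is negative on an interval $(s_1,s_2)$ and zero at both ends. By \eqref{eq:dE}, $E$ is non-decreasing there, because $x$ is non-increasing. By \eqref{eq:AE}, $\ell E>\eta$ at points arbitrarily close to $s_1$. As $\ell$ is positive and non-decreasing, $\ell E>\eta$ on all of $(s_1,s_2)$. So $A$ is strictly decreasing on this interval, a contradiction.

(b) By (a), $T'(\lb)=-\ell(\lb)D(\lb)\ge0$. The solution is nonzero, so $E(\lb)=D(\lb)<0$. By (a) and \eqref{eq:dE}, $E$ is non-increasing. Hence $D\le E<0$ and $A'>0$.

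(c) By (b), $\eta=1$. By (a), $0\ge T'(\ub)=1-\ell(\ub)D(\ub)$.
\end{proof}

To prove the theorem, apply Lemma~\ref{lem:var} to the admissible triples with $\tilde R=R$ and $\int\tilde y=X$. Varying $\tilde\kappa$ gives $T(\ub)\ge0$ and $\kappa T(\ub)=0$. Varying $\tilde y$ gives the minimizing property. Lemma~\ref{lem:sign} gives the remaining claims.

\section{Three auxiliary Lemmas}\label{app:aux}
In the first two Lemmas, $u$ and $J$ satisfy the conclusions of Theorem~\ref{th:virt}. Let $z(m)=\int_0^my$, and regard $J$ as a function of rank when integrating in $m$. Integration by parts shows that
\begin{equation}\label{eq:lin}
z\text{ maximizes }\int_0^R\tilde z\,dJ\ \text{ over concave non-decreasing }\tilde z\le\Psi\text{ with }\tilde z(0)=0,\ \tilde z(R)=X .
\end{equation}

\begin{lemma}\label{lem:lin}
(a) $y$ is constant on every open interval on which $J'<0$.
(b) If $(m_1,m_2)$ is a component of $\{m\in(0,R):z(m)<\Psi(m)\}$, then $\int_{m_1}^{m_2}(J-J(m_1))\,y\,dm\le0$.
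\end{lemma}
\begin{proof}
(a) Otherwise, replacing $z$ by its chord on that interval strictly improves \eqref{eq:lin}.

(b) For $0<\epsilon<1$, let $z_\epsilon=\min(\Psi,\,z+\epsilon(z(m_2)-z))$ on $[m_1,m_2]$, and $z_\epsilon=z$ elsewhere. This function is continuous, non-decreasing, and concave on each piece. At each junction inside $(0,R)$ it touches $\Psi$ from below, so its left slope there is at least its right slope. Hence it is concave, and \eqref{eq:lin} gives $\int(z_\epsilon-z)\,dJ\le0$. Divide by $\epsilon$ and let $\epsilon\to0$. Dominated convergence gives $\int_{m_1}^{m_2}(z(m_2)-z)\,dJ\le0$, and the claim follows by parts.
\end{proof}

If $f$ is log-concave on $[\lb,v]$, then $f(v)-f(\lb)=\int_{\lb}^v\sigma f\ge\sigma(v)F(v)$. Thus
\begin{equation}\label{eq:sF}
\sigma(v)F(v)<f(v).
\end{equation}

\begin{lemma}\label{lem:lc}
If $f$ is log-concave on $[\lb,b]$, there is $s\in[\lb,b]$ such that $T\le\eta F/f$ on $[\lb,s]$ and $T'>0$ on $(s,b]$. If $\eta=0$, we may take $s=\lb$.
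\end{lemma}
\begin{proof}
Let $s=\inf\{v\le b:D(v)<0\}$, with $s=b$ if this set is empty. The bound on $[\lb,s]$ follows from \eqref{eq:dE}. Suppose the set is not empty. Then $D(s)\le0$ and $T'(s)>0$. For $\eta=1$ the latter follows from \eqref{eq:sF}. For $\eta=0$ it follows from Lemma~\ref{lem:sign}(b), which also gives $s=\lb$.

Suppose $T'$ has a first zero $s'\in(s,b]$. On $[s,s']$, $T\ge0$ is increasing and $D\le0$ is non-increasing. Since $\sigma$ is non-increasing and $\ell$ is non-decreasing, for $v\in[s,s']$ we have
\[
T'(v)\le\eta-\sigma(s')T(v)-\ell(s')D(s')=\sigma(s')\big(T(s')-T(v)\big).
\]
So $e^{\sigma(s')v}(T(s')-T(v))$ is non-decreasing on $[s,s']$. But it is positive at $s$ and zero at $s'$, a contradiction.
\end{proof}

The third Lemma removes smoothness. The proofs of Theorems~\ref{th:rank}(b), \ref{th:two} and~\ref{th:res} below show that, for smooth $G$, \emph{every} optimal profile has the stated form. They use only that $\Psi$ is $C^1$, increasing and strictly concave with $\Psi(0)=0$. They therefore remain valid when $\Psi$ is multiplied by a positive constant.

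\begin{lemma}\label{lem:lim}
It suffices to prove Theorems~\ref{th:rank}(b), \ref{th:two} and~\ref{th:res} for smooth $G$ and positive multiples of $\Psi$.
\end{lemma}
\begin{proof}
Extend $G$ by zero to negative arguments, and let $G_j(w)=\E G(w+j^{-1}+j^{-2}N)$ with $N$ standard normal. On $[0,\infty)$, the function $G_j$ is smooth and converges uniformly to $G$. It is log-concave, because convolution preserves log-concavity \cite{Prekopa}.

Let $u$ be optimal for $G$, and compute $m_j,Z_j$ from $u$ and $G_j$. Then $Z_j\le\Psi'(0)m_j$, and $Z_j\le\Psi(m_j)+e_j$ for constants $e_j\to0$. Use the first bound where $m_j\le\sqrt{e_j}$ and the second elsewhere. This gives $Z_j\le(1+\epsilon_j)\Psi(m_j)$ with $\epsilon_j\to0$.

Let $u_j$ be optimal for $G_j$ and $(1+\epsilon_j)\Psi$, with targets $\min(X_0,Z_j(\ub))$ and $\min(R_0,m_j(\ub))$. Zero targets remain zero, and $u$ is a competitor in this problem. As in Appendix~\ref{app:red}, a subsequence of $u_j$ converges uniformly, with derivatives converging almost everywhere. The limit is feasible for $(G,\Psi)$, meets the original targets and costs no more than $u$. So it is optimal. Being ranked up to $t_0$ passes to the limit. So does \eqref{eq:two}, along a subsequence on which $t$ and $x_*$ converge, and so do the conditions $x_*=0$ and $\kappa=0$.
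\end{proof}

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}
Let $G$ be smooth. A sufficient condition for $u$ to be ranked up to $t$ is
\begin{equation}\label{eq:rec}
J(v)>J(a)\quad\text{whenever }a<t\text{ and }v>a .
\end{equation}
Indeed, by Lemma~\ref{lem:lin}(b), $y$ then vanishes on any component of $\{z<\Psi\}$ that starts below $m(t)$. Since $y$ is non-increasing, $z=X$ from there on.

(a) Lemma~\ref{lem:sign} gives $J'(\lb)>0$ and $J(v)>J(\lb)$ for all $v>\lb$, for either value of $\eta$. As $J$ is $C^1$, \eqref{eq:rec} holds for some $t>\lb$.

Now consider \eqref{eq:k} with finite $k$, and fix $v\in(\lb,\ub)$. Every present worker gets positive work, so $Z(v)<X$. If all $n$ workers bid $v$ and their capacities sum to more than $c$, some Worker $i$ gets less than $\min(c,x_i^{\max})$. By continuity, this remains true when his cost is slightly below $v$ and all other costs are slightly above $v$. Such events have positive probability, so $Z(v)<\Psi(m(v))$. The profile is thus not ranked up to any $t>\lb$.

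(b) By Lemma~\ref{lem:lim} we may keep $G$ smooth. Take $s$ from Lemma~\ref{lem:lc} with $b=\ub$. If $\eta=0$, then $J$ is strictly increasing and we are done. Let $\eta=1$, and put $r=f/(1-F)$. Log-concavity gives $f(\ub)-f(v)\le\sigma(v)(1-F(v))$, so $r+\sigma>0$.

We claim that $Q=\ell D-1-rT$ is never positive on $[\lb,\ub)$. From \eqref{eq:ode} and $r'=r(r+\sigma)$,
\[
T'=-Q-(r+\sigma)T,\qquad(rT)'=-rQ .
\]
Where $Q>0$, we have $D>0$ and $T'<0$, so $\ell D$ is non-decreasing and $rT$ is decreasing. Hence, if $Q(a)>0$, then $Q\ge Q(a)$ on $[a,\ub)$. Since $\int_a^{\ub}r=\infty$, this makes $rT$ negative, contradicting $T\ge0$.

It follows that $J'=2-\sigma T-\ell D\ge1-(r+\sigma)T$. For $v\le s$ we have $T\le F/f$, so this is positive if $v<v_0$. Thus $J'>0$ on $[\lb,v_0)\cup(s,\ub]$. Let $a<t_0$ and $v>a$. If $a\ge s$ or $v\le v_0$, then $J(v)>J(a)$ follows directly. Otherwise $J(v)\ge v>v_0>\delta(a)\ge J(a)$, since $\delta$ is increasing by \eqref{eq:sF}. This proves \eqref{eq:rec} for $t=t_0$.

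\section{Proof of Theorem \ref{th:two}}\label{app:main}
By Lemma~\ref{lem:lim}, let $G$ be smooth. Take any optimal profile, and let $J$ be given by Theorem~\ref{th:virt}.

\emph{Step 1: once $J$ stops rising, it never rises again.} If $\eta=0$, then $J'=-\sigma T-\ell D>0$ everywhere, by $\sigma\le0$ and Lemma~\ref{lem:sign}. Let $\eta=1$, so that
\begin{equation}\label{eq:Jp}
J'=2+\Big(\frac{-\sigma}{F}\Big)(FT)-\ell D\qquad\text{on }(\lb,\ub].
\end{equation}
Suppose $J'(s)\le0$. Then $T'(s)\le-1$. Since $T'(\lb)\ge0$, we have $s>\lb$, and \eqref{eq:Jp} gives $D(s)>0$. Wherever $D<0$ we have $T'>0$ and so $D'\le0$. A negative value of $D$ would therefore persist, and hence $D\ge0$ on $[\lb,s]$. By \eqref{eq:dE}, $f(s)T(s)<F(s)$. Consequently $(FT)'=fT+FT'<0$ at $s$.

In a neighbourhood of $s$, then, $FT\ge0$ is decreasing, $D>0$, and $D'=-xT'\ge0$. By \eqref{eq:A} and \eqref{eq:Jp}, $J'$ is non-increasing in this neighbourhood, and strictly decreasing where $x>0$. This holds at every point of the closed set $\{J'\le0\}$. So that set is empty or an interval $[v^*,\ub]$. In the latter case, either $J'<0$ on $(v^*,\ub)$ or $x=0$ there. If the set is empty, put $v^*=\ub$.

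\emph{Step 2: the allocation has two tiers.} Let $m^*=m(v^*)$. If $m^*<R$, Step 1 and Lemma~\ref{lem:lin}(a) show that $z$ agrees on $[m^*,R]$ with a non-decreasing affine function $L$. If $m^*=R$, let $L\equiv X$. In both cases $L\ge z$ on $[0,R]$. So $\tilde z=\min(\Psi,L)$ is a competitor in \eqref{eq:lin}. It is at least $z$, and equals $z$ on $[m^*,R]$. Since $J'>0$ below $v^*$, optimality forces $z=\min(\Psi,L)$.

The function $\Psi-L$ is concave and non-negative at $R$, so $\{\Psi\ge L\}$ is an interval $[m(t),R]$. Thus $z=\Psi$ below $m(t)$ and $z$ is affine above it. This is \eqref{eq:two}, and Lemma~\ref{lem:two} completes the proof.

\section{Proof of Theorem \ref{th:res}}\label{app:res}
By Lemma~\ref{lem:lim}, let $G$ be smooth, and take any optimal profile. With zero targets, the set of all admissible triples is convex. Apply Lemma~\ref{lem:var} to this set. The resulting solution satisfies the conclusions of Theorem~\ref{th:virt}, by the same proof.

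Varying $\tilde R$ gives $H\le0$. Since $P\le\ub$ and $T\ge0$, this implies $D(\ub)\le0$. By Lemma~\ref{lem:sign}(c), $T(\ub)>0$, and so $\kappa=0$. Next, Lemma~\ref{lem:sign} gives $J>\eta P$ on $(P,\ub]$. Taking $\tilde y=y\mathbf 1_{[0,m(P)]}$ in \eqref{eq:vi} shows that $x=0$ there. Hence $D(P)=D(\ub)\le0$.

We show that $J$ is strictly increasing on $[\lb,P]$. Take $s$ from Lemma~\ref{lem:lc} with $b=P$. Only the case $\eta=1$ and $v\le s$ needs an argument. On $[\lb,P]$ we have $\sigma T\ge0$. So wherever $\ell D>1$ we have $T'<0$, and $\ell D$ is non-decreasing. This inequality would persist up to $P$, contradicting $D(P)\le0$. Thus $\ell D\le1$, and \eqref{eq:sF} gives
\[
J'=2-\sigma T-\ell D\ge1-\sigma F/f>0 .
\]

By Lemma~\ref{lem:lin}(b), $y$ now vanishes on every component of $\{z<\Psi\}$. Therefore $z=\min(\Psi,X)$, which is \eqref{eq:two} with $x_*=0$.

\section{Proof of Theorem \ref{th:pay}}\label{app:pay}
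Let $u_\kappa$ be the profile of the auction $(\ub,0,\kappa)$. Write $R_\kappa$ for its retention, so that its work is $\Psi(R_\kappa)$. By the comparison principle of Appendix~\ref{app:two} and $g>0$, both are strictly increasing in $\kappa$. For $\kappa\le1$ we have $x\ge x_{\min}$, where $x_{\min}$ is the value of $\Psi'(R_\kappa)$ at $\kappa=1$. This is positive because $G<1$ everywhere.

\emph{Step 1: for small $\kappa>0$, $u_\kappa$ is not optimal for any target.} Suppose that $0<\kappa\le1$ and $u_\kappa$ is optimal. Theorem~\ref{th:virt} gives $\eta=1$ and $T(\ub)=0$. As $y=\Psi'$ is strictly decreasing, Lemma~\ref{lem:lin}(a) gives $J'\ge0$ everywhere. Integrating this inequality, and evaluating it at $\ub$, we get
\[
T(v)\le\ub-v,\qquad E(\ub)=D(\ub)\le2G(\kappa)/g(\kappa).
\]
Let $K_1=\max f/x_{\min}$ and $K_2=\max|\Psi''|$. The substitution $w=u_\kappa(v)$ shows that $\int fg(u_\kappa)\,dv\le K_1$. Fix $\epsilon\in(0,\ub-\lb)$ with $\epsilon K_1K_2\le1/2$, and put $s=\ub-\epsilon$ and $M=m(\ub)-m(s)$. For $v\ge s$, \eqref{eq:dE} gives
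\[
E(v)\le E(\ub)+\epsilon\,(x(s)-x(\ub))\le2G(\kappa)/g(\kappa)+\epsilon K_2M .
\]
Since $A(\ub)=0$, \eqref{eq:AE} yields
\[
0\le A(s)=\int_s^{\ub}f\,\big(g(u_\kappa)E-G(u_\kappa)\big)\,dv\le2K_1\frac{G(\kappa)}{g(\kappa)}-\frac M2 .
\]
Now $M\ge\int_s^{\ub}G(x_{\min}(\ub-v))f(v)\,dv$, which is positive and independent of $\kappa$. On the other hand, $g(\kappa)/G(\kappa)\to\infty$ as $\kappa\to0$, because $\ln G$ is concave and tends to $-\infty$. So there is $\kappa_1>0$ such that no $u_\kappa$ with $0<\kappa<\kappa_1$ is optimal.

\emph{Step 2: no other reserve or retainer helps.} Put $X^+=\Psi(R_{\kappa_1})$, and let $X_0\in(X^-,X^+)$. The profile $u_{\kappa_1}$ meets this target. Suppose that $(t,0,\kappa)$ is optimal. If $\kappa=0$, the comparison principle on $[\lb,t]$ gives $X=\Psi(m(t))\le X^-$, which misses the target. So $\kappa>0$.

If $t<\ub$ or $X>X_0$, then all triples $(y,\tilde\kappa,\tilde R)$ with $\tilde\kappa\ge0$ and $\tilde R\le R$ close to $R$ are admissible. Lemma~\ref{lem:var}, applied to these triples, gives $T(\ub)=0$ and $H\le0$. Hence $D(\ub)\le0$, contradicting Lemma~\ref{lem:sign}(c). Therefore $t=\ub$ and $X=X_0<X^+$. This means that the profile is $u_\kappa$ with $0<\kappa<\kappa_1$, contradicting Step 1.

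\section{Proof of Proposition \ref{prop}}\label{app:prop}
We start from a problem with fixed welfare weights, in the spirit of \cite{DKA}. Take $G\equiv1$ and $W=\frac65\mathbf 1_{\{v>\ln10\}}$. Let $T=1-e^{-v}$ up to $\ln10$, and $T=11e^{-v}-\frac15$ afterwards. Then $(fT)'=f(1-W)$, $T(0)=0$ and $T(\ub)=1/50$. With $J=v+T$, integration by parts gives
\begin{equation}\label{eq:weights}
C-PX-\int Wuf\,dv=\kappa f(\ub)T(\ub)+\int(J-P)\,xf\,dv .
\end{equation}
The function $J$ decreases on $(\ln10,\ln11)$ and strictly increases elsewhere. Moreover $J(0)<J(\ln11)<J(\ln10)<J(\ub)<P$. By Myerson's ironing \cite{Myerson}, \eqref{eq:weights} has a unique feasible minimizer $u^*$. It has $\kappa=0$, pools one interval in the interior of $[0,\ub]$, and has $x=\Psi'(F)$ on both sides of that interval. In particular, $u^*$ is strictly decreasing and does not have the form \eqref{eq:two}.

Let $\psi(w)=\frac65(u^*(\ln10)-w)^+$. By convexity, $\psi(u)-\psi(u^*)\ge-W(u-u^*)$ pointwise. So the constraint
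\begin{equation}\label{eq:psic}
\int\psi(u)f\,dv\le\int\psi(u^*)f\,dv
\end{equation}
implies $\int Wuf\ge\int Wu^*f$. Hence, for $G\equiv1$, $u^*$ is the unique minimizer of $C-PX$ subject to \eqref{eq:psic}.

For small $\epsilon>0$, take the concave distribution function $G_\epsilon=1-\epsilon\psi$ and the target $R_0=1-\epsilon\int\psi(u^*)f$. The retention constraint is then exactly \eqref{eq:psic}. The profile $u^*$ remains feasible. Indeed, $dm\le dF$ and $x^*$ is non-increasing, so $Z(v)\le\int_0^{F^{-1}(m(v))}x^*\,dF\le\Psi(m(v))$.

Suppose that two-tier auctions were optimal along a sequence $\epsilon\to0$. As in Lemma~\ref{lem:lim}, a subsequence of their profiles would converge to a profile of the form \eqref{eq:two} that is feasible for $G\equiv1$, satisfies \eqref{eq:psic}, and costs no more than $u^*$. It would equal $u^*$, a contradiction.

\end{document}
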